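# Short Proofs of Infeasibility Force Helly-Type Theorems and Linear-Time Algorithms for Semialgebraic Constraints in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider systems of $n$ constraints drawn from an arbitrary fixed semialgebraic family in $\mathbb R^d$. Three properties of the family are shown to be equivalent. (i) Every infeasible system has an infeasible subsystem of bounded size, as in Helly's theorem. (ii) Feasibility is decidable deterministically with $O(n)$ real operations, as in Megiddo's algorithm. (iii) Infeasibility is expressible by $o(n\log n)$ polynomial conditions of bounded degree in $o(n\log n)$ auxiliary variables, as in Farkas' lemma. No convexity, compactness or general position is assumed. In particular, a family without a Helly-type theorem requires algebraic computation trees of depth $\Omega(n\log n)$ for infinitely many $n$, even if the trees may guess real numbers. The corresponding optimization problems are classified as well.

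**Key words.** linear time, Helly number, theorem of the alternative, algebraic computation tree, lower bound, prune and search, smallest circle

## 1. Introduction

The smallest enclosing circle and the largest empty circle of $n$ points in the plane look like problems of equal difficulty. The second requires $\Omega(n\log n)$ time, and Shamos and Hoey [ShH] conjectured the same for the first. Megiddo [M1] refuted this with a linear-time algorithm. He also solved linear programs in linear time, first in two and three variables (as did Dyer [D]) and then in any fixed number [M2]. This leaves the question of what distinguishes one circle problem from the other.

Later work supplied sufficient conditions for linear time, notably Clarkson's sampling method [C], the LP-type axioms [MSW], and their derandomization by Chazelle and Matoušek [CM]. Avis and Houle [AH] studied the algorithmic content of Helly's theorem. Amenta [A] showed that LP-type problems obey Helly-type theorems, and derived expected linear-time algorithms from such theorems when a suitable objective function exists. Lower bounds have been proved one problem at a time, by counting components [B] or faces [YR], [GKV]. We give a condition that is both necessary and sufficient.

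Fix a semialgebraic set $A\subset\mathbb R^k$ and sets $S_a\subset\mathbb R^d$ ($a\in A$) such that the relation $x\in S_a$ is semialgebraic. A *system* is a list $H=(a_1,\dots,a_n)$ of points of $A$. It is *feasible* if $\bigcap_i S_{a_i}\ne\emptyset$. The family has *finite Helly number* if, for some $h$, every infeasible system has an infeasible subsystem with at most $h$ members.

A *proof scheme of size $T$* for $n$ constraints consists of at most $2^T$ lists of polynomial equations and inequalities. Each list has at most $T$ entries and involves the coordinates of $a_1,\dots,a_n$ and at most $T$ auxiliary variables. A system must be infeasible exactly when one of the lists is solvable for the auxiliary variables. The degrees are bounded independently of $n$. The coefficients and the numbers of terms are unrestricted.

Farkas' lemma is a scheme of size $O(n)$. An algebraic computation tree or bounded-degree decision tree of depth $T$ gives a scheme of size $O(T)$, with one list for each path that reports infeasibility. So does a real RAM program of expected time $T$ that makes random choices but never errs. The same holds if the tree or program may guess real numbers.

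**THEOREM 1.** *For every fixed semialgebraic family the following are equivalent.*

(i) *The Helly number is finite.*

(ii) *Feasibility is decidable in deterministic $O(n)$ time on a real RAM.*

(iii) *There are proof schemes of size $o(n\log n)$.*

Thus minimal infeasible systems of unbounded size imply a lower bound of $\Omega(n\log n)$, for infinitely many $n$, in all the models just named.

For optimization, put
$$v(H)=\inf\{x_d: x\in S_a\text{ for all }a\in H\}\in[-\infty,\infty].$$
Minimizing $\max_iF(x,a_i)$ is the case where $S_a$ is the epigraph of $F(\cdot,a)$. The family has *bounded bases* if, for some $h$, every $H$ has a subsystem $B$ with $|B|\le h$ and $v(B)=v(H)$.

**THEOREM 2.** *If a fixed semialgebraic family has bounded bases, then $v(H)$ is computable in deterministic $O(n)$ time. If the sets $S_a$ are also compact, an optimal point of a feasible system is found within the same bound. If the bases are not bounded, no real RAM algorithm computes $v(H)$ in $o(n\log n)$ time.*

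The closest earlier result we know is due to Kane, Livni, Moran and Yehudayoff [KLMY]. They show that the Helly number and the VC dimension together determine whether two parties can test feasibility with little communication. Our algorithm combines their use of a majority vote with Clarkson's accumulation of violated constraints. Unlike [CM], it needs no LP-type axioms. For example, Goaoc et al. [GPPTW] bound the Helly number whenever all intersections have bounded $\mathbb Z_2$-Betti numbers in dimensions below $\lceil d/2\rceil$. For semialgebraic families of this kind, feasibility is therefore decidable in deterministic linear time, with no genericity assumption.

The main difficulty is the implication (iii)$\Rightarrow$(i). One would like to fix a minimal infeasible system and argue that checking the presence of all its members amounts to sorting. This fails once an algorithm may combine many inputs. If the first coordinates of the members are linearly independent over the rationals, a single sum does the checking. Instead, we show that a short proof scheme lets us prune: a large infeasible system can be replaced by a much smaller one whose members are not much more restrictive. Repeating this gives a contradiction.

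The algorithm is the easier part and comes first, in §2. The pruning step is developed in §3, the Ramsey-type facts that control it in §4, and the lower bound in §5. The Appendix contains a degree estimate used in §3.

## 2. The linear-time algorithm

### 2.1. Preliminaries

Evaluating a fixed semialgebraic predicate or function costs one unit of time. There is no floor function. A set has *complexity* $\sigma$ if it is a Boolean combination of at most $\sigma$ sign conditions on real polynomials of degree at most $\sigma$. The sets of a given complexity in a given space form one semialgebraic family. We use quantifier elimination, dimension theory and curve selection freely [BPR], together with the following two facts.

**Fact A** (cylindrical decomposition; see [CEGS], and [CGS] for this formulation). For every semialgebraic family $E_u\subset\mathbb R^m$ there are a number $\rho$ and finitely many semialgebraic families $\Delta_\alpha(u_1,\dots,u_\rho)$ with the following property. Given any nonempty finite set of parameters, $\mathbb R^m$ is partitioned into nonempty connected *pieces* $\Delta_\alpha(u_{i_1},\dots,u_{i_\rho})$, each of which lies inside or outside every given $E_{u_i}$.

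**Fact B** ([Ma2], [CM]). For every semialgebraic family of ranges there is a constant $c$ with the following property. Given a list of $n$ points and $\varepsilon\le1/2$, an *$\varepsilon$-approximation* is computable deterministically in $O(\varepsilon^{-c}n)$ time. This is a list of $\lceil\varepsilon^{-c}\rceil$ of the points in which the relative frequency of every range is correct to within $\varepsilon$. (The prescribed length is reached by repeating entries as evenly as possible.)

Apply Fact A to the sets $S_a$. A piece $\Delta$ *rejects* $a$ if $\Delta\not\subset S_a$, and its *height* is $\inf_\Delta x_d$. A feasible subsystem $G$ of the input has a *witness*: a nonempty set $\Delta_\alpha$, defined by members of $G$, that rejects no member of $G$ and has height $v(G)$. In $O(|G|^{\rho+1})$ time, exhaustive search finds a witness or shows that $G$ is infeasible. In the latter case the whole computation stops with the answer $+\infty$. A witness is described by $O(1)$ numbers, so Fact B applies to lists of witnesses as well as to lists of constraints.

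### 2.2. The algorithm

**PROPOSITION 1.** *For fixed $\theta>0$, one can in $O(n)$ time either find that $H$ is infeasible, or compute a list of $O(1)$ witnesses of subsystems such that each member of $H$ is rejected by at most a $\theta$ fraction of the list.*

*Proof.* We may take $\theta$ to be a small power of $1/2$. The procedure $\mathrm{VOTE}(H,N,\theta)$ returns such a list, with the further property that no member of $N$ is ever rejected. The length of the list depends only on $\theta$. Initially $N$ is empty.

If $H$ is empty, return the required number of copies of a witness of $N$. Otherwise do the following.

1. Compute a $\theta^4$-approximation $R$ of $H$, and put $G=\emptyset$.
2. For $i=1,\dots,4/\theta$, compute $\mathcal L_i=\mathrm{VOTE}(G,N\cup R,\theta/4)$. Then add to $G$ every member of $H$ rejected by more than a $\theta/4$ fraction of $\mathcal L_i$.
3. Return a $(\theta/2)$-approximation of the concatenation of the $\mathcal L_i$.

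A member of $H$ exceeds the threshold in step 2 at most once, because afterwards it belongs to $G$. It is therefore rejected by at most a $\theta/4+\theta/4$ fraction of the concatenation. This proves correctness.

A witness in $\mathcal L_i$ rejects no member of $R$, so it rejects at most $\theta^4|H|$ members of $H$. Each round thus adds at most $4\theta^3|H|$ members to $G$, and $|G|\le16\theta^2|H|$ throughout. The approximations along a branch of the recursion grow geometrically, so $|N|\le\theta^{-O(1)}$.

Charge each call with an empty first argument to its parent. Then a call costs at most $\theta^{-b}|H|$, for a constant $b$. The corresponding bounds for its children add up to at most
$$\frac4\theta\left(\frac\theta4\right)^{-b}16\theta^2|H|=(64\cdot4^b\theta)\,\theta^{-b}|H|.$$
For small $\theta$ the bound is at least halved from one level to the next, so the total is $O(n)$. ∎

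Suppose that $v(B)=v(H)$ for a subsystem with $|B|\le h$, and take $\theta<1/h$. Some witness in the list rejects no member of $B$, so its height is at least $v(B)$. No witness of a subsystem has height above $v(H)$. Hence $v(H)$ is the largest height in the list. This proves the first assertion of Theorem 2. Applied to the sets $S_a\times\{0\}$, it proves (i)$\Rightarrow$(ii) in Theorem 1. The implication (ii)$\Rightarrow$(iii) was noted in §1.

### 2.3. Finding an optimal point

Assume that the $S_a$ are compact and that $v=v(H)$ is finite. The sets $S'_a=S_a\cap\{x_d\le v\}$ have Helly number at most $h$. Define the *hull* of a piece to be the intersection of all the $S'_a$ ($a\in A$) that contain it. Hulls form a semialgebraic family. By compactness, adding them to the $S'_a$ keeps the Helly number at most $h$. So §2.2 tests mixed systems in linear time.

We maintain a feasible system of hulls and undiscarded constraints, such that each discarded constraint contains one of the hulls. Apply Fact A to a $\frac12$-approximation of the undiscarded constraints. This gives $O(1)$ pieces, each of which is cut by at most half of those constraints.

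Choose a piece that meets every undiscarded constraint and whose hull can be added without destroying feasibility. Any piece containing a feasible point qualifies. Add its hull and discard the constraints that contain the piece. These are at least half of the undiscarded ones.

After $O(n)$ time in all, only $O(\log n)$ hulls remain. Exhaustive search finds a common point of these, and that point is optimal.

## 3. Pruning an infeasible system

### 3.1. Preliminaries

Throughout this section we assume (iii). Put $B_x=\{a\in A:x\notin S_a\}$. A system is infeasible exactly when it meets every $B_x$.

A *cell of complexity $\sigma$* is a set $V\subset A$ with a homeomorphism $g_V:\mathbb R^e\to V$ whose graph has complexity $\sigma$. Every subset of $A$ of bounded complexity is a disjoint union of boundedly many cells of bounded complexity. We identify $V$ with $\mathbb R^e$ through $g_V$. A *surface of degree $s$* in $V$ is the zero set of a nonzero polynomial on $\mathbb R^e$ of degree at most $s$.

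Let $r=\rho+1$, with $\rho$ from Fact A for the sets $S_a$. For each $\sigma$ there is an $s=s(\sigma)\ge2$ with two properties.

(a) For each cell $V$ of complexity $\sigma$ and each $x$, the boundary of $B_x\cap V$ in $V$ lies on a surface of degree $s$.

(b) Suppose some members of a system are fixed and the others are $g_{V_j}(z_j)$, with cells $V_j$ of complexity $\sigma$. Then infeasibility is a Boolean combination of sign conditions on polynomials of degree at most $s$, each involving at most $r$ of the $z_j$.

Both follow from quantifier elimination. For (b), note that a system is feasible exactly when some set $\Delta_\alpha(a_{i_1},\dots,a_{i_\rho})$ is nonempty and lies in every $S_{a_i}$.

A *layout* with parameters $(\sigma,\gamma,n)$ consists of:

- an infeasible system with at most $2n$ members, and a set $J$ of its positions;
- for each $j\in J$, a cell $V_j$ of complexity $\sigma$ and positive dimension, and an open set $U_j\subset V_j$ containing $a_j$.

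We impose one condition. Let $\kappa_V$ be the largest number of indices $j$ with $V_j=V$ whose sets $U_j$ all meet one surface of degree $s(\sigma)$ in $V$. We require
$$\sum_V\kappa_V\le n^{1-\gamma}.\tag{1}$$
The numbers $\sigma$ and $\gamma>0$ are constants. All $o(n)$ terms below are uniform over layouts.

Let $Z$ be the set of all $z=(z_j)_{j\in J}$ for which the system stays infeasible when every $a_j$ ($j\in J$) is replaced by $g_{V_j}(z_j)$. It is invariant under permuting indices that share a cell. Substituting the maps $g_{V_j}$ into a proof scheme describes $Z$ by a scheme of size $o(n\log n)$. We write $\bar Z$ for its closure.

### 3.2. Nearest points

The next proposition says that $\bar Z$ cannot block many constraints at once. It is related to Strassen's degree bound [St] and to face counting [GKV]. The quantity it uses is a form of the Euclidean distance degree [DHOST].

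**PROPOSITION 2.** *Suppose that $z^*\in\prod_jU_j$ is the unique point of $\bar Z$ nearest to a point $p^*$. Then $z^*_j\ne p^*_j$ for only $o(n)$ indices $j$.*

*Proof.* Suppose there are at least $\eta n$ such indices, with $\eta>0$ fixed and $n$ large. Call them *blocked*. Let $F\subset\mathbb R$ be a countable field containing all coefficients of the scheme for $Z$ and of the polynomials in (b). Choose $p$ near $p^*$ with coordinates algebraically independent over $F$, and let $z$ be a nearest point of $\bar Z$. By uniqueness $z$ is near $z^*$. So $z_j\in U_j$ for all $j$, and $z_j\ne p_j$ for blocked $j$.

*Step 1: blocked coordinates lie on surfaces.* The set $Z$ need not be closed, so we must record how $z$ is approached. Choose a semialgebraic curve $b(t)\in Z$ tending to $z$ as $t\to0^+$.

For $L\subset J$, consider the field of germs generated over $F$ by the coordinates of the $b_i(t)$, $i\in L$. Let $K(L)\subset\mathbb R$ be the field of finite limits of these germs. Germs with algebraically independent limits are algebraically independent. Hence $K(L)$ has transcendence degree at most $k|L|$ over $F$.

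Define $\emptyset=L_0\subset L_1\subset\dots\subset L_r$ as follows. An index $j\notin L_\nu$ enters $L_{\nu+1}$ if $z_j$ lies on a surface of degree $s$ with coefficients in $K(L_\nu)(z_i:i\in I_j)$, for some set $I_j$ of fewer than $r$ indices with $j\notin I_j$.

We claim that all blocked indices belong to $L_r$. Let $j\notin L_r$, and let $P$ be a polynomial from (b) whose set $I$ of indices contains $j$. Since $|I\setminus\{j\}|<r$, there is a $\nu<r$ such that $I$ misses $L_{\nu+1}\setminus L_\nu$. Substitute $b_i(t)$ into $P$ for $i\in I\cap L_\nu$. If the result is not the zero polynomial, divide it by a coefficient of largest absolute value and let $t\to0$. This gives a nonzero polynomial $\bar P$ over $K(L_\nu)$ in the variables indexed by $I\setminus L_\nu$.

Now $\bar P(z)\ne0$. To see this, substitute the remaining $z_i$ one at a time. If the polynomial first became identically zero on substituting $z_i$, one of its coefficients would define a surface placing $i$ in $L_{\nu+1}$. This contradicts the choice of $\nu$.

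Fix a small $\tau>0$ and replace $b_j(t)$ by $b_j(t)+\tau(p_j-z_j)$. For small $t$ no polynomial $P$ changes sign: either it vanishes identically after the first substitution, or its sign is determined by $\bar P$. The shifted curve therefore lies in $Z$. If $j$ were blocked, its limit would be nearer to $p$ than $z$ is. This proves the claim.

*Step 2: the surfaces can be defined by the other coordinates.* Put $\Gamma=k2^{r+2}$. Let $\nu<r$ be the largest index with $|L_{\nu+1}|>\Gamma|L_\nu|$. Then $|L_{\nu+1}|\ge\Gamma^{-r}\eta n$.

Mark each index independently with probability $1/2$. Let $J'$ consist of the marked $j\in L_{\nu+1}\setminus L_\nu$ for which $I_j$ has no marked element. For some outcome $|J'|\ge2^{-r-1}|L_{\nu+1}|$. Write $z=(z',z'')$, where $z'$ consists of the coordinates indexed by $J'$. For each $j\in J'$, the point $z_j$ lies on a surface of degree $s$ over $K(L_\nu)(z'')$.

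As long as removing some index from $J'$, and thus enlarging $z''$, lowers the transcendence degree of $K(L_\nu)(z'')$ over $F(z'')$, remove it. There are at most $k|L_\nu|\le2^{-r-2}|L_{\nu+1}|$ removals. So in the end $m=|J'|=\Omega(n)$.

Let $F'$ be the algebraic closure of $F(z'')$ in $\mathbb R$. For each $j\in J'$, the fields $F'(z_j)$ and $F'K(L_\nu)$ are now algebraically independent over $F'$. The first is a regular extension of $F'$, so they are linearly disjoint [L, Ch. VIII, §4]. The monomials of degree at most $s$ in $z_j$ are linearly dependent over $F'K(L_\nu)$, and hence over $F'$. Thus
$$N_j(z_j)=0\qquad(j\in J')\tag{2}$$
for nonzero polynomials $N_j$ of degree at most $s$ over $F'$.

*Step 3: the part $p'$ of $p$ indexed by $J'$ is algebraically independent over $F'$.* The function
$$y\mapsto\tfrac12\left(|y|^2-\operatorname{dist}(y,\bar Z)^2\right)=\sup_{w\in\bar Z}\left(\langle y,w\rangle-\tfrac12|w|^2\right)$$
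is convex and semialgebraic over $F$. It is analytic near the generic point $p$, and there its gradient is the nearest point. So the Jacobian $M=\partial z/\partial p$ is symmetric and positive semidefinite.

If $\xi$ is supported outside $J'$ and $M\xi$ is supported on $J'$, then $\xi^TM\xi=0$, and so $M\xi=0$. Hence the spans of the differentials $dz''$ and $dp'$ meet only in zero. The Jacobian criterion for algebraic independence gives the assertion.

*Step 4: counting.* Let $Y=\{w:(w,z'')\in\bar Z\}$ and $f(y)=\operatorname{dist}(y,Y)^2$. Then $z'$ is a point of $Y$ nearest to $p'$. Let $G$ be the group of permutations of $J'$ that preserve the cells, acting by $(\pi y)_j=y_{\pi(j)}$. The function $f$ is $G$-invariant. By Proposition 7 of the Appendix, $Q(y,f(y))=0$ identically for some nonzero $Q\in F'[y,u]$ with $\deg_uQ\le2^{o(n\log n)}$.

Put $u_0=f(p')$. By Step 3, the polynomials over $F'$ that vanish at $(\pi p',u_0)$ are the multiples of one irreducible polynomial $q_\pi$. It divides $Q$ and has positive degree in $u$. The $q_\pi$ arise from $q=q_{\rm id}$ by permuting variables. So the subgroup $G_0$ that fixes $q$ up to a scalar has index at most $\deg_uQ$.

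Near $p'$ the function $f$ is analytic and satisfies $q(y,f(y))=0$. Also $\nabla f(p')=2(p'-z')$. Consequently
$$z'=\zeta(p',u_0),\qquad\text{where}\quad\zeta(y,u)=y+\frac{\nabla_yq}{2\,\partial_uq}.$$
For $\pi\in G_0$ we have $\zeta(\pi p',u_0)=\pi z'$, and $(\pi p',u_0)$ satisfies the same relations over $F'$ as $(p',u_0)$. Hence (2) gives $N_j(z_{\pi(j)})=0$ for all $j\in J'$.

This leaves at most $\kappa_{V_j}$ choices for $\pi(j)$. Let $m_V$ be the number of $j\in J'$ with $V_j=V$. By the multinomial theorem and (1),
$$[G:G_0]\ge\prod_V\frac{m_V!}{\kappa_V^{m_V}}\ge\frac{m!}{(\sum_V\kappa_V)^m}\ge\left(\frac{m}{3n^{1-\gamma}}\right)^m=2^{\Omega(n\log n)}.$$
This contradicts the bound on $\deg_uQ$. ∎

### 3.3. The pruning step

We now push the constraints towards a few common destinations. The outcome resembles Timofte's degree principle [T], which finds points with few distinct coordinates in symmetric sets of low degree.

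**PROPOSITION 3.** *Suppose that in a layout the sets $U_j$ are connected and there are $u$ distinct pairs $(V_j,U_j)$. Then the members indexed by $J$ can be replaced by at most $(d+1)u+o(n)$ points of $\bigcup_jU_j$ so that the system remains infeasible.*

*Proof.* In each of the $u$ sets choose $d+1$ closed balls, numbered $0,\dots,d$. We can arrange that, for every $x$, the boundaries of $B_x$ in the cells do not meet balls of all $d+1$ numbers. Indeed, consider $d+1$ cells of dimensions $e_0,\dots,e_d$. The tuples of points, one in each cell, that lie on the boundaries of a common $B_x$ form a semialgebraic set of dimension at most
$$d+\sum_i(e_i-1)<\sum_ie_i.$$
There are finitely many such sets, and they are nowhere dense. So generic centers and small radii will do.

Fix a number $i$. Let $o_j$ and $\varrho_j$ be the center and radius of ball $i$ in $U_j$. Since $U_j$ is connected and open, there is a diffeomorphism $\phi_j$ of $\mathbb R^e$, compactly supported in $U_j$, that fixes $o_j$ and carries $a_j$ as near to $o_j$ as we wish. We may therefore assume that
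$$\Psi(z)=\sum_{j\in J}|\phi_j(z_j)-o_j|^2/\varrho_j^2$$
is less than $1$ at the given system. The minimum of $\Psi$ on $\bar Z$ is then attained at some $z^*\in\prod_j U_j$. The $j$th block of $\nabla\Psi(z^*)$ vanishes only if $z_j^*=o_j$.

Put $p^*=z^*-\tau\nabla\Psi(z^*)$. Then
$$|z-p^*|^2-|z^*-p^*|^2=|z-z^*|^2+2\tau\langle\nabla\Psi(z^*),z-z^*\rangle.$$
For $z\in\bar Z$ the inner product is at least $-c|z-z^*|^2$, with $c$ independent of $z$. This follows from minimality and Taylor's formula when $|z-z^*|\le1$, and from the Cauchy–Schwarz inequality otherwise. So for small $\tau>0$, the point $z^*$ is the unique nearest point to $p^*$.

By Proposition 2, $z_j^*=o_j$ for all but $o(n)$ indices. A point of $Z$ close to $z^*$ now gives an infeasible system $H_i$. Its moved members stay in their sets $U_j$, and all but $o(n)$ of them lie in balls numbered $i$.

Keep the unmoved members, the $o(n)$ exceptions from each of $H_0,\dots,H_d$, and the centers of all the balls. Suppose that some $B_x$ misses all these points. Since $B_x$ meets every $H_i$, it meets a ball of every number, and it misses the centers of those balls. Its boundaries then meet balls of all $d+1$ numbers, which is impossible. ∎

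### 3.4. Finding layouts

We use Matoušek's partition theorem [Ma1]. For fixed $M\ge2$ and $2\le t\le m/4$, any $m$ points in $\mathbb R^M$ can be split into $O(t)$ groups of $O(m/t)$ points. Each group lies in a relatively open simplex, and every hyperplane meets, without containing, only $O(t^{1-1/M})$ of the simplices.

**PROPOSITION 4.** *Let $n$ distinct points lie in at most $\sqrt n$ cells of complexity $\sigma_0$, with $n$ large. All but $O(n^{3/4})$ of them can be divided into stages $0,\dots,k-1$ with the following properties.*

- *Each point $a_j$ of stage $i$ has a cell $V_j$ of complexity $\sigma_i$ and positive dimension, contained in its original cell, and an open neighborhood $O_j\subset V_j$ of bounded complexity.*
- *There are $O(n^{3/4})$ distinct pairs $(V_j,O_j)$.*
- *In stage $i$ the sets $O_j$ satisfy (1) for surfaces of degree $s(\sigma_i)$.*

*All constants, including the $\sigma_i$ and $\gamma$, depend only on the family and $\sigma_0$.*

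*Proof.* Let $t=\lceil n^{1/(4k)}\rceil$. At the start of stage $i$ the remaining points are assigned to $O(\sqrt n\,t^i)$ cells of complexity $\sigma_i$ and dimension at most $k-i$. Set aside the points of cells that have fewer than $4t$ of them.

In any other cell $V$, with $m$ points, lift the points by the nonconstant monomials of degree at most $s(\sigma_i)$ and apply the partition theorem. A group in a full-dimensional simplex joins stage $i$, with the preimage of the simplex as $O_j$. This gives $\kappa_V=O(mt^{-1/M})$, and (1) follows by summation.

Every other group lies on a surface. Split that surface into $O(1)$ cells of smaller dimension and of some bounded complexity $\sigma_{i+1}$, and pass these to the next stage. After $k$ stages only $O(\sqrt n\,t^k)=O(n^{3/4})$ one-point cells remain. The number of points set aside satisfies the same bound. ∎

## 4. Homogeneous sequences

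### 4.1. Preliminaries

A sequence $y_1,\dots,y_\ell$ in $\mathbb R^d$ is *homogeneous* for a predicate if the predicate has the same truth value on all tuples taken in increasing order of index. By Ramsey's theorem, a sufficiently long sequence has a subsequence of length $\ell$ that is homogeneous for any prescribed finite list of predicates. Below, "sufficiently homogeneous" means homogeneous for a finite list that does not depend on $\ell$. Subsequences inherit this property.

The next proposition is a finite version of the shrinking of indiscernibles from model theory (see [Si, Ch. 3]).

**PROPOSITION 5.** *Let finitely many semialgebraic predicates $\varphi(w;y^1,\dots,y^q)$ be given, and let the sequence be sufficiently homogeneous. For every $w$, the indices split into $O(1)$ intervals, called blocks, such that the truth of $\varphi(w;y_{i_1},\dots,y_{i_q})$, for $i_1<\dots<i_q$, depends only on the blocks containing $i_1,\dots,i_q$.*

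*Proof.* It suffices to treat one predicate. Call $i$ *critical* if some increasing tuple $I_i$ contains $i$ but not $i+1$, and replacing $i$ by $i+1$ changes the truth value. Cut after each critical index. Any tuple can be pushed to the left ends of its blocks by unit steps that preserve the truth value. So we need only bound the number of critical indices.

Join critical indices $i\ne i'$ if $I_i\cup\{i+1\}$ meets $\{i',i'+1\}$, or vice versa. This graph has average degree at most $4q+4$. If it is large, it has an independent set of any prescribed size $m$. Let $I$ be the union of the corresponding $m$ tuples.

Shifting any subset of these $m$ critical indices by one preserves the order of $I$, and each shift affects only its own tuple. Thus each of the $2^m$ patterns of truth values is realized by $w$ on some order-preserving copy of $I$. Require homogeneity for the predicates "some $w$ realizes this pattern." Then all $2^m$ patterns are realized on $I$ itself. Fact A allows only polynomially many patterns, a contradiction for a large constant $m$. ∎

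### 4.2. Connecting shallow points

**PROPOSITION 6.** *Let $O_w$ and $E_{w,y}$ be semialgebraic families in $\mathbb R^e$, and let $c$ be a constant. There is a constant $C\ge c$ such that the following holds for every sufficiently homogeneous sequence and every $w$. Write $O^{(t)}$ for the set of points of $O_w$ that lie in $E_{w,y_i}$ for at most $t$ indices $i$. Then $O^{(c)}$ meets at most $C$ components of $O^{(C)}$.*

*Proof.* Write $E_i=E_{w,y_i}$ and $O[I]=O_w\setminus\bigcup_{i\notin I}E_i$. Apply Fact A to $O_w$ and the $E_i$. Allowing dummy arguments, we can write each piece as $\Delta_\alpha(I)$. Here $\alpha$ comes from a finite list, and the arguments are $w$ and the $y_i$ ($i\in I$) in increasing order. Each point of $O^{(c)}$ lies in a piece $\Delta_\alpha(I)\subset O[I]$ with $|I|\le\rho+c$.

Take the blocks of Proposition 5 for the following semialgebraic predicates, with all interleavings of their arguments:

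- $\Delta_\alpha(I)$ is a nonempty connected subset of $O_w$;
- $\Delta_\alpha(I)$ meets $E_i$;
- $\Delta_\alpha(I)$ meets $\Delta_\beta(I_1)$.

Let $\{u,\dots,v\}$ be a maximal run of consecutive integers in $I$. Suppose that $u-1,\dots,v+1$ lie in one block. Let $I'$ result from shifting the run one step to the left.

An index outside $I\cup I'$ has the same position relative to $I$ and to $I'$. The index $v$ has the same position relative to $I'$ as $v+1$ has relative to $I$. Hence $\Delta_\alpha(I')$ is a nonempty connected subset of $O[I']$.

Now decompose for $O_w$ and only those $E_i$ with $i\notin I\cup I'$. Some piece $\Delta_\beta(I_1)$ meets $\Delta_\alpha(I)$, and this piece lies in $O[I\cup I']$. Since $I_1$ is disjoint from $I\cup I'$, the piece also meets $\Delta_\alpha(I')$. So $\Delta_\alpha(I)$ and $\Delta_\alpha(I')$ lie in one component of $O^{(\rho+c+1)}$.

Repeat until no run can be shifted. Every run then contains an end of a block, which leaves $O(1)$ possibilities for $(\alpha,I)$. ∎

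## 5. The lower bound

### 5.1. Preliminaries

We prove (iii)$\Rightarrow$(i). Assume (iii), and suppose that there are minimal infeasible systems of unbounded size. In such a system, each member has a point that violates that member and no other. By Ramsey's theorem, for every $\ell$ we obtain a sufficiently homogeneous sequence $y_1,\dots,y_\ell$ of such points.

The *depth* of $a\in A$ is the number of $i$ with $a\in B_{y_i}$. The depth of a system is the largest depth of its members. By construction there is an infeasible system of depth 1. On the other hand, an infeasible system meets every $B_{y_i}$, so
$$\text{an infeasible system of depth at most }c\text{ has at least }\ell/c\text{ members.}\tag{3}$$

### 5.2. A system of polynomial size

Let $H$ be a smallest infeasible system of depth 1. Its members are distinct, and their number $n$ is at least $\ell$. By Fact A, the points of depth at most 1 form a union of $K\le\ell^{O(1)}$ cells of bounded complexity.

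Suppose that $n\ge K^2$. Apply Proposition 4 to these cells, and let $U_j$ be the component of $O_j$ containing $a_j$. Each $O_j$ has $O(1)$ components. Applying Proposition 3 to the stages one after another gives an infeasible system of $o(n)$ points inside the same cells. For large $\ell$ this contradicts the choice of $H$. Therefore
$$n\le\ell^{\beta}\tag{4}$$
for a constant $\beta$.

### 5.3. Repeated pruning

Apply Proposition 5 to the predicate $a\in B_y$, with $w=a$. It gives a constant $c_0\ge1$ such that, for every $a$, the set $\{i:a\in B_{y_i}\}$ is a union of at most $c_0$ intervals.

We claim that there is an integer constant $C\ge2$ with the following property.

(∗) *For a sufficiently homogeneous sequence of any length, if there is an infeasible system of $n$ distinct points and depth at most $c_0$, then there is one of $o(n)$ points and depth at most $C$.*

Split $A$ into $O(1)$ cells and apply Proposition 4. Consider a cell $V$ of some stage, and let $s$ be the degree for that stage. Let $E_i$ be the closure of $B_{y_i}\cap V$ in $V$. We first show that nearly all members lie in only $O(1)$ of the $E_i$.

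Lift $V$ to $\mathbb R^M$ by all monomials of degree at most $s$. Let $\Lambda_i$ be the linear span of the lifted boundary of $B_{y_i}\cap V$. By (a) it is a proper subspace. Apply Proposition 5, with $w$ describing $g_V$. Within each of $O(1)$ blocks, the dimension of an intersection of $q$ of the $\Lambda_i$ depends only on $q$, for $q\le M+1$.

In a block of more than $M$ indices, this dimension is the same for $q$ and $q+1$, for some $q\le M$. The intersection of any $q$ of the subspaces is then contained in all the subspaces of the block. Hence a point on more than $M$ boundaries from this block lies on one surface of degree $s$ that depends only on $V$ and the block.

By (1), only $O(n^{1-\gamma})$ members lie on these surfaces. We leave them unmoved. Every other member of the stage lies in at most $c_1$ of the $E_i$, for a constant $c_1$.

Now apply Proposition 6 with $c=c_1$, to the sets $O_j$ and $E_i$. Let $U_j$ be the component of $O_j^{(C)}$ containing $a_j$. It is open because the $E_i$ are closed, and all its points have depth at most $C$. There are $O(n^{3/4})$ distinct pairs $(V_j,U_j)$. Applying Proposition 3 to each stage proves (∗).

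After using (∗), keep only every $C$th point of the sequence. For each member of the new system, the indices it rejects form at most $c_0$ intervals of at most $C$ indices each. Its depth for the shorter sequence is therefore again at most $c_0$. So, for large $n$, one round divides the length of the sequence by $C$ and the size of the system by at least $C^{2\beta}$.

Start with $\ell=C^{2t}$ and the system in (4), and perform $t$ rounds. By (3), all systems that occur have at least $C^t/c_0$ members. For large $t$ they are thus large enough for every round. But the last system has at most $\ell^\beta C^{-2\beta t}=1$ member, contradicting (3). This completes the proof of Theorem 1. ∎

### 5.4. Optimization

Suppose that $v(H)$ is computable in $o(n\log n)$ time. Consider the family $S_a\cap\{x_d<\lambda\}$, with parameters $(a,\lambda)$. A system $((a_i,\lambda_i))_i$ is infeasible exactly when $v(a_1,\dots,a_n)\ge\min_i\lambda_i$. By Theorem 1, this family has a finite Helly number $h$.

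For each real $\lambda\le v(H)$ there is therefore a subsystem $B$ with $|B|\le h$ and $v(B)\ge\lambda$. Since $H$ has finitely many subsystems, one of these has $v(B)=v(H)$. If $v(H)=-\infty$, any single member will do. This completes the proof of Theorem 2. ∎

## 6. Conclusion

For semialgebraic constraints in fixed dimension, a Helly-type theorem is the only possible reason for linear time. It is also the only possible reason for a theorem of the alternative of size $o(n\log n)$. The smallest enclosing circle is easy because three of the points already force its radius. No bounded number of points forces the radius of the largest empty circle centered in a given square, and by Theorem 2 this alone rules out $o(n\log n)$ time.

The lower bound has limits. It is proved for infinitely many $n$, and we do not know whether it holds for all large $n$. It does not cover the floor function, or randomized algorithms that may wrongly report infeasibility. The constants in both directions depend on the family. We also do not know whether finiteness of the Helly number can be decided from a formula defining the family.

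## Appendix. The degree of a distance function

The proof below uses a deformation of the kind employed in the critical point method [BPR].

**PROPOSITION 7.** *Let $Z$ be a union of at most $2^t$ projections of solution sets, each defined by at most $t$ equations and inequalities of bounded degree in at most $t$ variables. Write its points as $(z',z'')$. Suppose that $Y=\{z':(z',c)\in\bar Z\}$ is nonempty. Then there is a nonzero polynomial $Q(y,u)$ with $\deg_uQ\le2^{O(t)}$ such that $Q(y,\operatorname{dist}(y,Y)^2)=0$ for all $y$. Its coefficients lie in the field generated by $c$ and the given coefficients.*

*Proof.* Replace $P\ge0$ by $P=w^2$ and $P>0$ by $Pw^2=1$, using a new variable each time, and add the squares of all equations. Each nonempty part of $Z$ becomes the projection of a set $\{\xi\in\mathbb R^\nu:G(\xi)=0\}$. Here $\nu\le2t$, $G\ge0$, and $\deg G<2m$ for a constant $m\ge2$. The vector $\xi$ includes $z'$ and $z''$. For positive $\mu,\delta,\lambda$, put
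$$\Phi(\xi)=|z'-y|^2+\mu|z''-c|^2+\delta\sum_i\xi_i^{2m}+\lambda G(\xi).$$

The minimum of $\Phi$ is attained at a critical point. The equation $\partial\Phi/\partial\xi_i=0$ expresses $\xi_i^{2m-1}$ by terms of lower total degree in $\xi$. Modulo these equations, every polynomial in $\xi$ is thus a combination of the $(2m-1)^\nu$ monomials whose exponents are all below $2m-1$.

Express multiplication by $\Phi$ on these monomials by a matrix, with entries polynomial in $y,\mu,\lambda,\delta^{\pm1}$. At a critical point, the vector of monomials is an eigenvector with eigenvalue $\Phi$. So the characteristic polynomial, in a variable $u$, vanishes at $u=\min\Phi$.

Multiply these polynomials over all parts of $Z$, and clear the powers of $\delta$. The result is a nonzero polynomial in $y,u,\mu,\delta,\lambda$, of degree $2^{O(t)}$ in $u$. It vanishes when $u$ is the least of the minima.

Now let $\lambda\to\infty$, then $\delta\to0$, and then $\mu\to\infty$. The first limit enforces $G=0$. After the second, the least value is
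$$\min_{(z',z'')\in\bar Z}\left(|z'-y|^2+\mu|z''-c|^2\right).$$
After the third it is $\operatorname{dist}(y,Y)^2$. All three limits are finite. We may therefore take, in turn, the highest nonzero coefficient in $\lambda$, the lowest in $\delta$, and the highest in $\mu$. Each is a nonzero polynomial that vanishes at the corresponding limit. The last one is $Q$. ∎
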